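# A Masked Stochastic Method for Near-Optimal Inference on LDA Documents with Arbitrary Topics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference of a document's topic proportions in Latent Dirichlet Allocation (LDA) is NP-hard in the worst case, and the known efficient methods with near-optimal accuracy need a well-conditioned topic matrix. We remove this condition for documents generated by the model. Consider $K$ arbitrary known topics over $V$ terms, and a Dirichlet prior whose parameters are at most 1 and have sum $A$. From a document of $n$ words, our randomized method computes, with high probability, a mixture with squared Hellinger error at most $(A+1)(nKV)^{o(1)}/n$. This is optimal up to the subpolynomial factor, in both $n$ and $A$. The method solves polynomially many convex programs and linear-algebra problems of polynomial size. When the simplex is truncated at a small enough $\epsilon$, the same mixture solves the maximum a posteriori (MAP) problem for a symmetric prior with $\alpha<1$ to within an additive $(A+1)(nKV)^{o(1)}\log(1/\epsilon)$ of the global maximum.

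**Keywords.** Topic models, posterior inference, MAP estimation, predictive probability, average-case analysis.

## 1 Introduction

Every use of LDA [5] requires the topic proportions of individual documents. Their MAP estimation is NP-hard when the Dirichlet parameter is below 1 [12]. OPE [14] and its generalization G-OPE [15] attack this problem by optimizing a deliberately randomized objective. Their stated aim is fast inference with a guarantee on quality, and in experiments quality is measured by held-out predictive probability. The accompanying theory concerns stationary points. It bounds neither the distance to the global maximum nor the predictive loss.

We give both guarantees, with no assumption on the topics, when the document comes from the model. Our method is not a variant of the Frank–Wolfe iteration in G-OPE. It keeps the idea of randomizing the objective, and gives the randomness a different job: it prevents the algorithm from learning the topic proportions too precisely too early.

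Let $A$ be the sum of the Dirichlet parameters, each of which is at most 1. For a model-generated document of $n$ words, the following hold with high probability.

— A polynomial-time method, Masked MAP Estimation (M-MAP), has squared Hellinger error $(A+1)(nKV)^{o(1)}/n$ for every topic matrix. Its loss in log predictive probability obeys the same bound up to a logarithmic factor.

— The dependence on $A$ is linear. The guarantee is therefore near-optimal for documents with many topics as well as for the choice $\alpha=1/K$ of [15].

— For a symmetric prior with $\alpha<1$ and a small enough truncation level $\epsilon$, the output is within $(A+1)(nKV)^{o(1)}\log(1/\epsilon)$ of the global MAP value.

The results are asymptotic, and the subpolynomial factor is large.

**Organization:** Section 2 describes the problem and earlier work. Section 3 presents M-MAP and the two theorems. Section 4 proves them, and Section 5 concludes. Sections 6 and 7 contain two auxiliary lemmas.

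**Notation:** Operations on vectors in $\mathbb R^V$ are coordinatewise. We write $|\mu|=\sum_j|\mu_j|$, $\langle g,\mu\rangle=\sum_jg_j\mu_j$, and
$$\mathrm{Hel}^2(\lambda,\mu)=\sum_j(\sqrt{\lambda_j}-\sqrt{\mu_j})^2\le|\lambda-\mu|.$$
The unit simplex is $\Delta_K$, and $\overline\Delta_K=\{\theta\in\Delta_K:\theta\ge\epsilon\}$. We assume $n,K,V\ge2$ and put $\ell=\log(nKV)$. The letter $C$ denotes absolute constants. We use real arithmetic, and count an eigendecomposition or the solution of an explicit convex program as a polynomial-time step.

## 2 Related Work

LDA has topics $\beta_1,\dots,\beta_K\in\Delta_V$. A document is generated in two steps:

1. Draw $\theta\sim\mathrm{Dirichlet}(\alpha_1,\dots,\alpha_K)$.
2. Draw $n$ words independently from $p_\theta=\sum_k\theta_k\beta_k$.

We allow $\alpha_k=0$, which means $\theta_k=0$. Let $d_j$ be the count of term $j$. For a symmetric prior, the MAP problem is to maximize over $\overline\Delta_K$ the function
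$$f(\theta')=\sum_jd_j\log\sum_k\theta'_k\beta_{kj}+(\alpha-1)\sum_k\log\theta'_k.\tag{1}$$
The expected log predictive probability of a held-out word under an estimate $\hat\theta$ falls short of its ideal value by $\mathrm{KL}(p_\theta\|p_{\hat\theta})$.

Arora et al. [1] recover sparse topic proportions when the topic matrix has a small condition number. Bing et al. [4] analyze maximum likelihood under conditioning assumptions. For topics with bounded ratios, Dalalyan and Sebbar [9] show that maximum likelihood has KL error of order $\sqrt{(\log K)/n}$. Their fast rate for sparse mixtures requires a compatibility condition in addition. The greedy method of Li and Barron [11] needs no conditioning, but its bound decays like $n^{-1/2}$ up to logarithms.

Without assumptions, maximum likelihood can fail even on LDA documents. Take $\alpha=1/K$ and $K=2V\ge4n$, with $V$ distinct one-word topics and $V$ uniform topics. Maximum likelihood returns the empirical word distribution. It misses at least half of the mass of the uniform topics, and that mass has law $\mathrm{Beta}(\frac12,\frac12)$.

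The closest result in spirit is by Chandrasekaran, Meka and Stavropoulos [6]. They solve sparse linear regression in polynomial time for an arbitrary design and a uniformly random support. Their squared prediction error decays like $n^{-1/2}$ and grows quadratically with the sparsity. We use the randomness of the weights instead of the support, as in smoothed analysis [13]. We must also learn the noise level of each word, since it depends on $\theta$.

Several ingredients are borrowed. Adding noise to keep randomness usable under adaptive choices comes from differential privacy [10]. Multiplying the weights of flagged items follows Clarkson [7]. Our rescaling of topics resembles Lewis weights [8]. The likelihood analysis uses the exponential moment argument of Barron and Cover [3] and sub-isotropic rounding [2].

## 3 Masked MAP Estimation

M-MAP reads the document in batches of geometrically increasing size. Each batch is mixed with synthetic words whose intensity contains a hidden Gaussian *mask*. The algorithm predicts one linear statistic for each topic at each weight level, and *flags* the pair if the prediction fails.

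A topic that is present but poorly modelled tends to be flagged, because the mask has hidden the next digits of its weight. Only a small share of the pairs is flagged in any round. Flagged pairs gain weight until they lie close to a low-dimensional subspace, and then a concave likelihood fit is accurate.

### 3.1 Parameters and atoms

Let $A=\sum_k\alpha_k$, let $\delta$ be a confidence parameter, and let $C_0$ be a large absolute constant. Put
$$R=e^{\ell^{1/3}(\log\ell)^{2/3}},\quad T=\lceil\ell/\log R\rceil,\quad B=\lceil(\ell/\log\ell)^{1/3}\rceil,\quad\Gamma=e^{2\ell/B},$$
$$H=(C_0\ell)^{4T+8}(12R)^{B+3}\,\Gamma/\delta,\qquad s=(A+1)H,\quad S=H^5s,\quad D=H^6s.$$
Then $H\le\delta^{-1}\exp(O(\ell^{2/3}(\log\ell)^{1/3}))$.

If $n<H^{14}s$, Theorem 1 below is trivial, and the algorithm returns a vertex of $\overline\Delta_K$. We therefore assume $n\ge H^{14}s$. In particular $\ell$ is large, $R\ge24$ and $T\le\ell$. The constants $C$ in the lemmas do not depend on $C_0$.

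The algorithm draws $G\sim\mathrm{Gamma}(A+1)$ and uses it only to choose batch sizes. In the analysis we write $X=G\theta$. Round $r$ has rate and signal
$$N_r=\frac{R^{r-T}n}{1000(A+\ell)},\qquad P=N_r\sum_kX_k\beta_k.$$

Let $\tau_{\min}$ be the largest power of two with $N_T\tau_{\min}\le1$. Let $\tau_{\max}$ be the least power of two that is at least $25\ell$. An *atom* is a pair $a=(k,\tau)$, where $\tau$ is a power of two in $[\tau_{\min},\tau_{\max}]$. Its vector in round $r$ is $u_a=N_r\tau\beta_k$. The number of atoms is $M\le2K\ell$.

The state consists of weights $\nu_a>0$, a positive vector $Q^-\in\mathbb R^V$, and a list of stored pairs $(\nu,m)\in\mathbb R_+\times\mathbb R_+^V$.

### 3.2 Three subroutines

**Calibrate** computes a background $Q$ and a *resolution* $x_a\ge1$ for every atom.

*Step 1.* Let $\chi(y)=y^2$ for $y\le1$ and $\chi(y)=2y-1$ for $y\ge1$. Over $0<c_a\le1$ and $Q\ge Q^-$, solve
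$$\max\ \sum_a\nu_a\log c_a-H^{-5}|Q|\quad\text{subject to}\quad\sum_a\nu_aQ\,\chi(c_au_a/Q)\le H^{-2}Q.\tag{2}$$
The constraints involve perspectives of a convex function, so (2) is a convex program.

*Step 2.* Let $x_a$ be the least number with $x_a\ge1/c_a$ and $|(u_a/x_a-Q)_+|\le1$. Put $F_a=\min\{u_a/(x_aQ),1\}$.

*Step 3.* Use the inner product $(g,h)=\langle gh,Q\rangle$, and define
$$\Sigma g=\sum_{(\nu,m)}\nu\,\langle g,m\rangle\,m/Q,\qquad\|F\|_*^2=(F,(I+\Sigma)^{-1}F).$$
The sum runs over the stored pairs and the current pairs $(\nu_a,QF_a)$. While some $\|F_a\|_*>1$, halve $F_a$, double $x_a$, and update $\Sigma$.

Let $\Pi$ be the orthogonal projection onto the span $U$ of the eigenvectors of $\Sigma$ with eigenvalue at least 1. Define
$$g_a=(I+\Sigma)^{-1}F_a,\qquad\Phi(\mu)=(\langle g_a,\mu\rangle)_a,\qquad\|y\|_\nu^2=\sum_a\nu_ay_a^2,$$
$$\mathcal Z=\Big\{z\ge0:\sum_az_a\le S\Big\},\qquad P(z)=\sum_az_au_a/x_a.$$

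**Release$(N)$** draws a centered Gaussian $Z\in U$ with covariance operator $\Pi\Sigma$, and resets $Z=0$ if $\|Z\|_\infty>1/R$. It takes the next $\mathrm{Poisson}(NG)$ unread words of the document and adds independent synthetic Poisson counts with mean $Q(1+Z)$. It returns only the total count vector $Y$.

**Fit$(Y)$** maximizes the concave function $\langle\log\varphi,Y\rangle-\langle\varphi,Q\rangle$ over
$$\varphi=1+v+\sum_az_aF_a,\qquad z\in\mathcal Z,\quad v\in U,\quad\|v\|_\infty\le1/R,\tag{3}$$
and returns $\hat z$.

---

**Algorithm 1** M-MAP: Masked MAP Estimation

**Input:** a document, the topics, and $A,\delta,\epsilon$. **Output:** $\hat\theta\in\overline\Delta_K$.

Draw $G$. Set $\nu_a=D/M$ and $Q^-=(1/V,\dots,1/V)$, with no stored pairs.

**For** $r=1,\dots,T-1$:

1. Calibrate.
2. Draw a pilot $Y'=\mathrm{Release}(N_r/R)$. Let $y^\circ$ be the projection of $R\,\Phi(Y'-Q)$ onto $\Phi(P(\mathcal Z))$ in the norm $\|\cdot\|_\nu$.
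3. Draw $Y=\mathrm{Release}(N_r)$. Flag each atom with $|\Phi(Y-Q)_a-y^\circ_a|>\ell^2$.
4. If the flagged atoms have total weight above $D/(\Gamma T)$, stop with failure.
5. Store the pairs $(\nu_a,QF_a)$. Then multiply the weights of the flagged atoms by $\Gamma$.
6. Compute $\hat z=\mathrm{Fit}(Y)$ and set $Q^-=4Q+2R\,P(\hat z)$.

**In round** $T$: Calibrate, draw $Y=\mathrm{Release}(N_T)$ with $Z=0$, and compute $\hat z=\mathrm{Fit}(Y)$ with $v=0$. Round $\hat z$ to a sparse mixture $\hat\theta$ as described in Section 4.5.

---

### 3.3 Guarantees

**Theorem 1 (Quality of M-MAP).** *Let the topics be arbitrary, and let the document be generated by LDA with $0\le\alpha_k\le1$ and $A=\sum_k\alpha_k>0$. Let $0<\delta<1/10$ and $0<\epsilon\le1/(nK)$. For a suitable absolute constant $C$, put*
$$E=(A+1)\,\delta^{-C}\exp\big(C\ell^{2/3}(\log\ell)^{1/3}\big).$$
*M-MAP runs in time polynomial in $n,K,V$. With probability at least $1-8\delta$ over $\theta$, the document and the algorithm:*

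1. $\mathrm{Hel}^2(p_\theta,p_{\hat\theta})\le E/n$.
2. $\mathrm{KL}(p_\theta\|p_{\hat\theta})\le E\log(1/\epsilon)/n$.
3. *At most $E$ coordinates of $\hat\theta$ exceed $\epsilon$.*

**Theorem 2 (Global MAP guarantee).** *Suppose in addition that every $\alpha_k$ equals $\alpha<1$, and that $\epsilon\le(nK)^{-5/(1-\alpha)}$. With probability at least $1-10\delta$,*
$$f(\hat\theta)\ge\max_{\overline\Delta_K}f-E\log(1/\epsilon).$$

If $K$ and $V$ are polynomial in $n$ and $\delta$ is fixed, the Hellinger bound is $(A+1)n^{-1+o(1)}$. The algorithm does not use the individual $\alpha_k$. Theorem 1 therefore also covers an unknown, adversarially chosen set of topics with Dirichlet weights on it.

The order $A/n$ cannot be improved. With $A\ge2$ distinct one-word topics and $\alpha=1$, the task is to estimate a uniformly random distribution on $A$ words. Its classical error is of order $A/n$ for $n\ge A$. Replacing each topic by $m$ identical copies gives the same example with $\alpha=1/m$.

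## 4 Proofs

Call an event *negligible* if its probability is at most $e^{-20\ell}$. We take unions of at most $e^{4\ell}$ such events. We often use Bernstein's inequality: if $Y$ has independent Poisson coordinates with mean $\lambda$, then outside a negligible event
$$|\langle g,Y-\lambda\rangle|\le C\sqrt{\ell\langle g^2,\lambda\rangle}+C\ell\|g\|_\infty.\tag{4}$$

Extend the document to an infinite i.i.d. sequence. Given $X$, the past and $Z$, a release then has independent Poisson coordinates with mean $N\sum_kX_k\beta_k+Q(1+Z)$. Outside a negligible event, $G\le2(A+1)+40\ell$. The number of words read is Poisson with mean at most $2N_TG\le n/5$, so only with negligible probability is the extension used.

The state is a deterministic function of the releases made so far, which we call the *history*. Line 4 ensures that $\sum_a\nu_a\le2D$. Since $\Gamma^B\ge2M$, **no atom is flagged more than $B$ times in a run that has not stopped.**

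### 4.1 Calibration

Put $\eta=\sqrt T/H$. An atom $(k,\tau)$ is *active* if $\tau>\tau_{\min}$ and $X_k\in(\tau/2,\tau]$.

**Lemma 1.** *After each calibration, the following hold.*

(a) *$u_a/x_a=QF_a+e_a$, where $0\le F_a\le1$, $\|F_a\|_*\le1$, $e_a\ge0$ and $|e_a|\le1$. Moreover $x_a\le n$, and $x_a=1$ when $\tau=\tau_{\min}$.*

(b) *$\dim U\le4DT$, and each coordinate of the Gaussian mask has variance at most $\eta^2$. The vectors $v_a=\Pi F_a$ and $h_a=F_a-v_a$ satisfy*
$$(v_a,\Sigma^{-1}v_a)\le2,\quad\|v_a\|_\infty\le2\eta,\quad(h_a,h_a)\le2,\quad\|h_a\|_\infty\le2.$$

(c) *$(g_a,(I+\Sigma)g_a)\le1$ and $-\eta\le g_a\le2$. If $\|y\|_\nu\le1$, then $\gamma=\sum_a\nu_ay_ag_a$ satisfies $(\gamma,(I+\Sigma)\gamma)\le1$ and $\|\gamma\|_\infty\le2\eta$. Consequently $\|\Phi(\mu)\|_\nu\le2\eta|\mu|$ for all $\mu$, and $\|\Phi(u_a/x_a)\|_\nu\le2$.*

(d) *If $x_a>1/c_a$, then $\langle g_a,u_a\rangle\ge x_a/8$.*

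(e) *$x_a\le6\max\{1/c_a,\ Rx_a^{\rm old}\}$, where $x_a^{\rm old}$ is the resolution of the previous round, taken to be 1 in round 1.*

(f) *$|Q-Q^-|\le4H^5D$. If at most $s$ atoms are active and $|(P-Q^-)_+|\le HD$, then $\sum_{a\ \rm active}1/c_a\le CH^4s$.*

**Proof:** We start with (f). Program (2) is strictly feasible and attains its maximum. Let $\omega_j\ge0$ be its multipliers, and put $y_a=c_au_a/Q$. The optimality conditions are
$$\omega_j\Big(H^{-2}+\sum_a\nu_a\min(y_{aj},1)^2\Big)\le H^{-5},\quad\text{with equality if }Q_j>Q_j^-,$$
$$2\langle\min(y_a^2,y_a),\omega Q\rangle\le1,\quad\text{with equality if }c_a<1.\tag{5}$$
Note that $\min(y,1)^2\le\chi(y)\le2\min(y^2,y)$. Thus $\omega\le H^{-3}$, and $\omega_j\ge H^{-3}/2$ wherever $Q_j>Q_j^-$. Complementary slackness and (5) give $H^{-2}\langle\omega,Q\rangle\le\sum_a\nu_a\le2D$. This proves the first claim of (f).

For an active atom, $u_a\le2P_k$ with $P_k=N_rX_k\beta_k$. Let $J=\{j:P_j>2Q_j\}$, which has $P$-mass at most $2HD$. In (5), use the bound $y^2$ outside $J$ and the bound $y$ on $J$. This gives
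$$\frac1{c_a}\le1+4\Big(\sum_{j\notin J}\omega_jP_{kj}^2/Q_j\Big)^{1/2}+8\sum_{j\in J}\omega_jP_{kj}.$$
Outside $J$ we have $\sum_kP_{kj}^2\le4Q_j^2$. By Cauchy–Schwarz, the sum over active atoms is at most $s+4\sqrt{8sH^2D}+16H^{-2}D\le CH^4s$.

(a) The decomposition holds after Step 2, and Step 3 preserves it. By (5), $1/c_a\le\max(1,|u_a|)$, and Step 2 keeps this bound for $x_a$. Since $\|F_a\|_*^2\le|u_a|/x_a$, Step 3 doubles $x_a$ only when $x_a<|u_a|\le n/2$. Finally, $|u_a|\le1$ when $\tau=\tau_{\min}$.

(b) The background only increases from round to round. The constraint of (2) therefore gives $\sum_{(\nu,m)}\nu(m/Q)^2\le\eta^2$. This bounds the variances of the mask, and by Cauchy–Schwarz it gives
$$\|\Sigma g\|_\infty\le\eta\,(g,\Sigma g)^{1/2}.\tag{6}$$
For a fixed vector $m_0$,
$$\|m_0/Q\|_*^2=\sup_g\Big[2\langle g,m_0\rangle-\langle g^2,Q\rangle-\sum_{(\nu,m)}\nu\langle g,m\rangle^2\Big].$$
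This cannot increase when $Q$ grows or pairs are added. Hence every stored pair has $\|m/Q\|_*\le1$ at all later times. So $\operatorname{tr}\Sigma(I+\Sigma)^{-1}\le2DT$, which gives $\dim U\le4DT$. The remaining claims follow from $\|F_a\|_*\le1$, the spectral decomposition, and (6).

(c) The claims on $g_a$ follow from $g_a=F_a-\Sigma g_a$ and (6). Let $F=\sum_a\nu_ay_aF_a$. Then $\|F\|_\infty\le\eta$. Also $(g,F)^2\le(g,\Sigma g)$ for all $g$, so $\|F\|_*\le1$. Now use $\gamma=(I+\Sigma)^{-1}F=F-\Sigma\gamma$ and (6). The bounds on $\Phi$ follow by duality and (a).

(d) Suppose $F_a$ was halved in Step 3. Then $\|F_a\|_*>1/2$ at the end, because $\Sigma$ only decreases during that step. Hence $\langle g_a,u_a/x_a\rangle\ge1/4-\eta$.

Otherwise $x_a$ was raised in Step 2, so $|e_a|=1$ and $F_a=1$ on the support of $e_a$. There $g_a\ge1-\eta$, and so $\langle g_a,u_a/x_a\rangle\ge1-\eta$.

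(e) Let $t=\max\{1/c_a,Rx_a^{\rm old}\}$. We have $u_a/(Rx_a^{\rm old})=Q^{\rm old}F_a^{\rm old}+e_a^{\rm old}$. In round 1 this holds with $F_a^{\rm old}=0$, since $N_0\tau_{\max}\le1$. Thus $x_a\le t$ after Step 2.

Step 3 does not change $x_aF_a$. Compare this vector with $F'=Rx_a^{\rm old}Q^{\rm old}F_a^{\rm old}/Q$. Both take values in $[0,t]$, and both are within $t$ of $u_a/Q$ in $L^1(Q)$. Their distance in $L^2(Q)$ is therefore at most $\sqrt2\,t$. Also $\|F'\|_*\le t$, by the proof of (b). So $\|x_aF_a\|_*\le3t$ throughout Step 3, and $x_a$ is doubled only while it is below $3t$. ∎

### 4.2 The fit and the background

Call a round *regular* if $P=P(z^*)$ for some $z^*\in\mathcal Z$, and $|(P-Q^-)_+|\le HD$. In Lemmas 2 and 4, probabilities are conditional on $X$ and on the earlier rounds.

**Lemma 2.** *In a regular round, outside negligible events, the solution $(\hat z,\hat v)$ of Fit satisfies*
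$$\mathrm{Hel}^2\big(P(\hat z)+Q(1+\hat v),\ P+Q(1+Z)\big)\le C\ell^2D.$$

**Proof:** Condition on $Z$, and put $\varphi^*=1+Z+\sum_az_a^*F_a$. Split $Y=Y_0+Y_1+Y_2$ into independent Poisson vectors with means
$$Q\min(\varphi^*,3),\qquad Q(\varphi^*-3)_+,\qquad\sum_az_a^*e_a.$$
The second mean is at most $(P-Q)_+$. By (4), we may assume
$$\max_a\langle h_a^2,Y_0\rangle\le C\ell,\qquad|Y_1|\le CHD,\qquad|Y_2|\le CS.\tag{7}$$
Define
$$L(\varphi)=\langle\log(\varphi/\varphi^*),Y_0+Y_1\rangle-\langle\varphi-\varphi^*,Q\rangle,\qquad\Lambda(\varphi)=L(\varphi)+\mathrm{Hel}^2(Q\varphi,Q\varphi^*).$$
All functions (3) take values in $[1/2,n]$. By optimality, the fitted function has $L(\hat\varphi)\ge-C\ell S$. It therefore suffices to prove $\Lambda\le C\ell^2D$ on the whole class (3).

*Sparse functions.* For fixed $\varphi$, the Poisson moment generating function gives $\mathbb Ee^{\Lambda(\varphi)/2}=1$. Consider the functions whose $z$ has at most $10DT$ nonzero entries. They have an $e^{-C\ell}$-net in the sup norm of logarithmic size $O(\ell^2D)$.

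Line 6 and Lemma 1(f) give $|Q|\le e^{O(\ell)}$, and the same holds for $|Y|$ outside a negligible event. The discretization error is then at most 1. A union bound gives $\Lambda\le C\ell^2D$ for all these sparse functions.

*General functions.* Apply Lemma 7(i) of Section 6 to $z$, preserving $\sum_az_av_a$ and $\sum_az_a$. The result has at most $HS+2(\dim U+1)\le10DT$ nonzero entries. It defines a random sparse $\tilde\varphi$ in the class (3), with mean $\varphi$ and
$$\tilde\varphi-\varphi=\sum_a(\tilde z_a-z_a)F_a=\sum_a(\tilde z_a-z_a)h_a.$$
These two expressions give, coordinatewise,
$$\operatorname{Var}\tilde\varphi\le\frac2H\min\Big\{\varphi,\ \sum_az_ah_a^2\Big\}.$$
For $y\ge1/(2n)$ we have $y-1-\log y\le C\ell(y-1)^2$. Hence $\log\varphi-\mathbb E\log\tilde\varphi\le C\ell\operatorname{Var}\tilde\varphi/\varphi^2$.

The terms of $\Lambda$ other than the logarithm are convex in $\varphi$. Use the second variance bound on $Y_0$ and the first on $Y_1$. By (7),
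$$\Lambda(\varphi)\le\mathbb E\Lambda(\tilde\varphi)+\frac{C\ell}H(\ell S+HD)\le C\ell^2D.\qquad∎$$

The next lemma shows that the background tracks the unknown word distribution from both sides.

**Lemma 3.** *Outside negligible events, the following implication holds. Suppose $|P|\le HD$ in round 1, and $P\in P(\mathcal Z)$ in every round before $r$. Then in round $r$,*
$$|(P-Q^-)_+|\le HD,\qquad|(Q-8P)_+|\le13^rH^5D\le H^6D.$$

**Proof:** For $r=1$, use Lemma 1(f). Suppose the bounds hold in a regular round. Let $\lambda,\hat\lambda$ be the two intensities in Lemma 2, and put $\rho=(\sqrt\lambda-\sqrt{\hat\lambda})^2$. Each intensity is at most $(1+1/R)$ times the other, plus $2R\rho$. Therefore
$$P\le2P(\hat z)+4Q/R+2R\rho,\qquad P(\hat z)\le2P+4Q/R+2R\rho.$$
The next signal is $RP$, and the vector $Q^-$ of line 6 satisfies
$$RP-2R^2\rho\le Q^-\le12Q+4RP+4R^2\rho.$$
We have $4R^2|\rho|\le HD$. Since $R\ge24$, we also have $12Q\le4RP+12(Q-8P)_+$. Lemma 1(f) completes the induction. ∎

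### 4.3 Few atoms are flagged

**Lemma 4.** *Apart from negligible events, a regular round stops at line 4 with probability at most $\delta/T$.*

**Proof:** Write $Y-Q-P=\xi_1+\xi_2$. Here $\xi_2$ is centered Poisson noise of intensity $(P-Q)_+$. The term $\xi_1$ is $QZ$ plus centered Poisson noise of intensity at most $3Q$. Write $Y'-Q-P/R=\xi_1'+\xi_2'$ in the same way.

By Lemma 1(c), both $\|\Phi(\xi_2)\|_\nu^2$ and $\|\Phi(\xi_2')\|_\nu^2$ have mean at most $4\eta^2HD=4TD/H$. With probability at least $1-\delta/T$, their sum is at most $8T^2D/(\delta H)$.

Suppose $(\gamma,(I+\Sigma)\gamma)\le1$ and $\|\gamma\|_\infty\le2$. Then (4) and the Gaussian tail bound give $|\langle\gamma,\xi_1\rangle|\le C\ell$, and likewise for $\xi_1'$. By Lemma 1(c), for every $a$,
$$|\Phi(\xi_1)_a|\le C\ell,\qquad|(\Phi(u_a/x_a),\Phi(\xi_1'))_\nu|\le C\ell.$$

Let $\psi=y^\circ-\Phi(P)$. It is a combination of the vectors $\Phi(u_a/x_a)$ whose coefficients have absolute sum at most $2S$. The projection inequality gives
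$$\|\psi\|_\nu^2\le R\,(\psi,\Phi(\xi_1'+\xi_2'))_\nu\le CRS\ell+R\|\psi\|_\nu\|\Phi(\xi_2')\|_\nu.$$
A flagged atom has $|\psi_a|+|\Phi(\xi_2)_a|\ge1$. So the flagged weight is at most
$$2\|\psi\|_\nu^2+2\|\Phi(\xi_2)\|_\nu^2\le C\big(R\ell+R^2T^2/\delta\big)\frac DH\le\frac D{\Gamma T}.\qquad∎$$

### 4.4 Active atoms keep a small resolution

It remains to show that $P\in P(\mathcal Z)$ in every round. The first step is to show that a release hides small increases of $X_k$.

**Lemma 5.** *Fix a calibrated state, an atom $a$, and $0\le t\le\ell^{-2}$. Let $\mathbb P$ be the law of a release, and let $\mathbb P'$ be its law when the signal is increased by $tu_a/x_a$. Then $\mathbb P\le e^{C/\ell}\mathbb P'+\mathbb B$, where $\mathbb B$ is a measure of negligible mass.*

**Proof:** Compare the outcome $(Z,Y)$ under $\mathbb P$ with $(Z-tv_a,Y)$ under $\mathbb P'$. By Lemma 1(b), outside a negligible event neither mask is reset, and the logarithm of the Gaussian density ratio is at most $Ct\sqrt\ell$.

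The two Poisson intensities are $\lambda\ge Q/2$ and $\lambda'=\lambda+t(Qh_a+e_a)$. Put $\kappa=Qh_a/\lambda$, so that $\|\kappa\|_\infty\le4$ and $\langle\kappa^2,\lambda\rangle\le4$. Since $e_a\ge0$ and $|e_a|\le1$,
$$\log\frac{\Pr(Y\mid\lambda')}{\Pr(Y\mid\lambda)}\ge t\langle\kappa,Y-\lambda\rangle-t^2\langle\kappa^2,Y\rangle-t.$$
By (4), this is at least $-Ct\ell$ outside a negligible event. Integrate over $Z$. ∎

On the coordinates with $\alpha_k>0$, the vector $X$ has density
$$\mu(X)\propto|X|\,e^{-|X|}\prod_kX_k^{\alpha_k-1}.\tag{8}$$
Equivalently, $X$ consists of independent $\mathrm{Gamma}(\alpha_k)$ variables, with an independent exponential variable added to one random coordinate.

Put $\sigma(X)=\sum_k\min(X_k/\tau_{\min},1)$, which bounds the number of active atoms. From $\min(y,1)\le2(1-e^{-y})$ we get
$$\mathbb E\sigma(X)\le1+2A\log(1+1/\tau_{\min})\le C(A+1)\ell.\tag{9}$$

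Write $x_{a,r}$ for the resolution in round $r$, and define
$$S_r=s+\sum_{a\ \rm active}x_{a,r},\qquad\mathcal A_1=\{\max_kX_k\le\tau_{\max},\ \sigma(X)\le s\},$$
$$\mathcal A_{r+1}=\mathcal A_r\cap\{S_r\le S\}\cap\{\text{round }r\text{ does not stop}\}.$$
By (9) and the Gamma tail bound, $\Pr(\mathcal A_1)\ge1-2\delta$.

On $\mathcal A_1$, the first signal has mass at most $Rs\le HD$. Moreover, $S_r\le S$ implies $P\in P(\mathcal Z)$. Indeed, represent each topic by its active atom, or by its lowest atom if it has none, with coefficient $x_{a,r}X_k/\tau$. Thus Lemma 3 applies on $\mathcal A_r$. Lemma 1(f) and the bound $1/c_a\le n$ then give
$$\mathbb E\Big[\mathbf 1_{\mathcal A_r}\sum_{a\ \rm active}1/c_{a,r}\Big]\le CH^4s.\tag{10}$$

**Lemma 6.** *For each $r\le T$, $\Pr(\mathcal A_r\cap\{S_r>S\})\le\delta/T$.*

**Proof:** Let $W_{a,r}$ be the least power of two that is at least all of $x_{a,1},\dots,x_{a,r}$. Let $w_{a,r}=(12R)^{-b}$, where $b$ is the number of flags of $a$ up to round $r$. Put $W_{a,0}=w_{a,0}=1$ and $\mathcal A_0=\mathcal A_1$. For $r<T$, define
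$$\Psi_r=\mathbb E\Big[\mathbf 1_{\mathcal A_r}\sum_{a\ \rm active}W_{a,r}w_{a,r}\Big].$$
Then $\Psi_0\le s$. We claim that
$$\Psi_r\le C\ell^4\Psi_{r-1}+CH^4s.\tag{11}$$

Fix $a=(k,\tau)$ with $\tau>\tau_{\min}$ and $\alpha_k>0$. Abbreviate $x=x_{a,r}$, $W=W_{a,r-1}$ and $w=w_{a,r-1}$. Note that $W_{a,r}\le\max(W,2x)$. There are three cases.

- If $x\le6/c_{a,r}$, the term of $a$ increases by at most $12/c_{a,r}$. These increases are covered by (10).
- If $x>6/c_{a,r}$, then $x\le6RW$ by Lemma 1(e). If $a$ is also flagged, its term does not increase.
- If $x>6/c_{a,r}$ and $a$ is not flagged, its term increases by at most $2xw$.

It remains to bound the expectation of $xw$ in the third case. Fix one of the $O(\ell)$ possible values of $W$, and put $\zeta=\tau/(6W\ell^2)$. Condition on all coordinates of $X$ except $y=X_k$, and write $\mu(y)$ for the conditional density.

*The top of the interval.* By (8), the event $y\in(\tau-\zeta,\tau]$ has probability at most $C(\zeta/\tau)\Pr(a\text{ active})$. Since $xw\le6RW$, it contributes at most $CR\Pr(a\text{ active})$. By (9), the sum over $a$ and $W$ is at most $CR\ell^2(A+1)\le s$.

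*The rest of the interval.* Let $\pi$ be the history up to and including the pilot of round $r$. It determines $x$, $W$, $w$, $c_{a,r}$, $g_a$ and $y_a^\circ$. Given $\pi$, the event $\mathcal A_r$ does not depend on the position of $y$ in $(\tau/2,\tau]$.

Let $\mathcal H$ be the set of histories that have the chosen $W$, satisfy $x>6/c_{a,r}$, and satisfy $\mathcal A_r$. Let $p(\pi\mid y)$ be the probability of $\pi$. Let $q(\pi,y)$ be the probability that $a$ is then not flagged. We must bound
$$\mathcal I=\sum_{\pi\in\mathcal H}xw\int_{\tau/2}^{\tau-\zeta}\mu(y)\,p(\pi\mid y)\,q(\pi,y)\,dy.$$

Increase $y$ by $b\in[0,\zeta]$. In each release of an earlier round, this adds $tu_a/x_a$ to the signal, with $t\le bW/\tau$. In the current pilot it does so with $t=bx/(R\tau)$. In all cases $t\le\ell^{-2}$.

There are at most $2\ell$ releases. Multiplying the bounds of Lemma 5 gives $p(\pi\mid y)\le Cp(\pi\mid y+b)$ on $\mathcal H$, apart from a measure of mass at most $2\ell e^{-20\ell}$. By (8), we also have $\mu(y)\le C\mu(y+b)$. Averaging over $b$ gives
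$$\mathcal I\le\frac C\zeta\sum_{\pi\in\mathcal H}xw\Big(\int_0^\infty q(\pi,y)\,dy\Big)\int_{\tau/2}^{\tau}\mu(y')p(\pi\mid y')\,dy'+e^{-10\ell}.\tag{12}$$

For fixed $\pi$, the statistic $\langle g_a,Y\rangle$ is a sum of two independent terms. The law of the first does not depend on $y$. The second comes from the words of topic $k$, and is a compound Poisson process at time $y$. Its jumps lie in $[-2,2]$. By Lemma 1(d), its drift is $\langle g_a,u_a\rangle/\tau\ge x/(8\tau)$.

The atom is unflagged only if this statistic lies in a fixed interval of length $2\ell^2$. Lemma 8 of Section 7 therefore gives
$$\int_0^\infty q(\pi,y)\,dy\le C\ell^2\tau/x.$$
The factor $x$ cancels in (12), and $\tau/\zeta=6W\ell^2$. Summing over $W$ and $a$, and integrating over the other coordinates, gives at most $C\ell^4\Psi_{r-1}+1$. This proves (11).

It follows that $\Psi_r\le(C\ell^4)^TH^4s$. On $\mathcal A_r$, every $w_{a,r-1}$ is at least $(12R)^{-B}$. Lemma 1(e) and (10) now yield
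$$\mathbb E[\mathbf 1_{\mathcal A_r}S_r]\le CH^4s+(12R)^{B+1}\Psi_{r-1}\le\frac\delta TH^5s.$$
Markov's inequality finishes the proof. ∎

### 4.5 Proof of Theorem 1

By Lemmas 3, 4 and 6, with probability at least $1-5\delta$ the algorithm does not stop, every round is regular, and no negligible event occurs. Also $\Pr(G\le\delta(A+1))\le(e\delta)^{A+1}\le3\delta$. We may thus assume that in the last round $|P|=N_TG\ge n/H$.

The output is formed as follows. Apply Lemma 7(ii) to $\hat z$, preserving $\sum_az_av_a$ and $\sum_az_a$. The result $\tilde z$ has at most $10DT$ nonzero entries. Give topic $k$ the weight $\sum_\tau\tilde z_{(k,\tau)}\tau/x_{(k,\tau)}$, and normalize. Round to a point $\theta^\circ\in\Delta_K$ whose entries are multiples of $1/(nK)$, without enlarging the support. Return
$$\hat\theta=\epsilon\mathbf 1+(1-K\epsilon)\theta^\circ.$$

The function $\sum_a(\tilde z_a-\hat z_a)F_a$ has squared $L^2(Q)$ norm at most $4\|\tilde z-\hat z\|_2^2\le8S$. The terms $e_a$ have total mass at most $S$ in each mixture. With $\tilde P=P(\tilde z)$, Lemma 2 therefore gives
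$$\mathrm{Hel}^2(\tilde P+Q,P+Q)\le C\ell^2D.$$

For nonnegative numbers $a,b,q$,
$$(\sqrt a-\sqrt b)^2\le66\big(\sqrt{a+q}-\sqrt{b+q}\big)^2+(q-8b)_+.$$
The first term suffices when $q\le16(a+b)$, and the second otherwise. Lemma 3 now gives $\mathrm{Hel}^2(\tilde P,P)\le CH^6D$.

After normalization, the squared distance is at most $4\,\mathrm{Hel}^2(\tilde P,P)/|P|$. The last two operations change the mixture by at most $3/n$ in $\ell_1$. Hence
$$\mathrm{Hel}^2(p_\theta,p_{\hat\theta})\le CH^7D/n=C(A+1)H^{14}/n.$$
This proves claims 1 and 3. Claim 2 follows from $p_\theta\le p_{\hat\theta}/\epsilon$ and the standard inequality [16]
$$\mathrm{KL}(p\|p')\le\big(2+\log\|p/p'\|_\infty\big)\mathrm{Hel}^2(p,p').$$

There are $T\le\ell$ rounds. Each solves at most three convex programs and makes at most $M\log_2n$ halvings. The final rounding has at most $M$ steps. So the running time is polynomial. ∎

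### 4.6 Proof of Theorem 2

Let $\mathcal L(\theta')=\sum_jd_j\log\sum_k\theta'_k\beta_{kj}$ and $\mathrm{pen}(\theta')=(1-\alpha)\sum_k\log(\theta_k'/\epsilon)$. Up to a constant, $f=\mathcal L-\mathrm{pen}$. Condition on $\theta$.

*The global maximum.* Round each coordinate of $\theta'\in\overline\Delta_K$ up to a multiple of $1/(nK)$, obtaining $\theta''$. Then $\mathcal L(\theta')\le\mathcal L(\theta'')$ and
$$\mathbb Ee^{\mathcal L(\theta'')-\mathcal L(\theta)}\le(1+1/n)^n\le e.$$
Suppose $i$ coordinates of $\theta'$ exceed $1/(nK)$. There are at most $(nK^2)^i$ choices of $\theta''$, and the assumption on $\epsilon$ gives $\mathrm{pen}(\theta')\ge i\log(2nK^2)$. Sum over $i$ and apply Markov's inequality. With probability at least $1-\delta$,
$$\max_{\overline\Delta_K}(\mathcal L-\mathrm{pen})\le\mathcal L(\theta)+\log(2e/\delta).$$

*The output.* Put $\gamma=1/\log(1/\epsilon)$. Comparing second derivatives shows that, for $0\le y\le1/\epsilon$,
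$$y^{1+\gamma}-1-(1+\gamma)(y-1)\le2e\gamma\,(y\log y-y+1).$$
Thus each fixed $\theta'\in\overline\Delta_K$ satisfies
$$\mathbb Ee^{\gamma(\mathcal L(\theta)-\mathcal L(\theta'))}\le\exp\big(2e\gamma n\,\mathrm{KL}(p_\theta\|p_{\theta'})\big).$$
The output belongs to a fixed set of size at most $(2nK^2)^{10DT}$. By a union bound, with probability at least $1-\delta$,
$$\mathcal L(\theta)-\mathcal L(\hat\theta)\le2en\,\mathrm{KL}(p_\theta\|p_{\hat\theta})+\big(C\ell DT+\log(1/\delta)\big)\log(1/\epsilon).$$
Finally, $\mathrm{pen}(\hat\theta)\le10DT\log(1/\epsilon)$. Combine these bounds with Theorem 1, and enlarge the constant in $E$. ∎

## 5 Conclusion

For documents generated by LDA with Dirichlet parameters at most 1, near-optimal prediction is possible in polynomial time for every topic matrix. For symmetric priors with $\alpha<1$ and a small enough truncation level, the same algorithm comes within $(A+1)(nKV)^{o(1)}\log(1/\epsilon)$ of the global MAP value. This is consistent with worst-case hardness, because the guarantee is approximate and uses the randomness of $\theta$.

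Two questions remain open. One is whether the subpolynomial factor can be made polylogarithmic. The other is whether the guarantee extends to documents that follow the model only approximately.

## 6 Rounding

Part (i) below is a form of sub-isotropic rounding [2]. We include a proof.

**Lemma 7.** *Let $z\in\mathbb R_+^M$, and let $\mathsf L$ be a linear map of rank at most $m$. Call $\tilde z$ a rounding of $z$ if $\mathsf L\tilde z=\mathsf Lz$, each $\tilde z_a$ lies in the same closed cell of the grid $H^{-1}\mathbb Z$ as $z_a$, and at most $2m$ coordinates of $\tilde z$ are off the grid.*

(i) *There is a random rounding with mean $z$ and covariance at most $(2/H)\operatorname{diag}(z)$.*

(ii) *Given vectors $h_a$ with $\|h_a\|^2\le2$ in an inner product space, one can find in polynomial time a rounding with $\|\sum_a(\tilde z_a-z_a)h_a\|^2\le4\|\tilde z-z\|_2^2$.*

**Proof:** Suppose $i>2m$ coordinates are off the grid. The vectors of $\ker\mathsf L$ supported on them form a space $\mathcal W$ of dimension greater than $i/2$.

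Let $\mathsf Y$ be a positive semidefinite $i\times i$ matrix. After its nonzero diagonal entries are rescaled to 1, it has at most $i/2$ eigenvalues above 2. Hence some nonzero $b\in\mathcal W$ satisfies
$$b^\top\mathsf Yb\le2\,b^\top\operatorname{diag}(\mathsf Y)\,b.\tag{13}$$

For (ii), take $\mathsf Y$ to be the Gram matrix of the $h_a$. The function $\|\sum_a(\tilde z_a-z_a)h_a\|^2-4\|\tilde z-z\|_2^2$ is concave along $b$. Move to the end of the feasible segment at which it is smaller. One more coordinate reaches the grid, and we repeat.

For (i), the minimax theorem and (13) give a nonzero positive semidefinite $\mathsf U$ with range in $\mathcal W$ and $\mathsf U\preceq2\operatorname{diag}(\mathsf U)$. Run a Brownian motion with covariance $\mathsf U$ until another coordinate reaches the grid, and repeat. The result is the endpoint of a bounded martingale, so $\operatorname{Cov}\tilde z\preceq2\operatorname{diag}(\operatorname{Var}\tilde z_a)$. Each coordinate stays in a nonnegative cell of length $1/H$, which gives $\operatorname{Var}\tilde z_a\le z_a/H$. ∎

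## 7 Occupation Time

**Lemma 8.** *Let $(J_y)_{y\ge0}$ be a compound Poisson process with finitely many jump sizes, all in $[-2,2]$, and with $\mathbb EJ_1=m>0$. For every interval $I$ of length $2b$,*
$$\int_0^\infty\Pr(J_y\in I)\,dy\le(2b+4)/m.$$

**Proof:** The generator is $\mathcal GF(t)=\sum_j\rho_j(F(t+g_j)-F(t))$, where $\rho_j>0$ and $\sum_j\rho_jg_j=m$.

If some jump is negative, choose $\gamma>0$ with $\sum_j\rho_j(e^{-\gamma g_j}-1)=0$, and put $F_0(t)=(1-e^{-\gamma t})_+$. This is the maximum of two functions annihilated by $\mathcal G$. If no jump is negative, put $F_0(t)=\mathbf 1\{t>0\}$.

In both cases, $\mathcal GF_0$ is nonnegative, vanishes outside $[-2,2]$, and has integral $m$. Let $I'$ be $I$ enlarged by 2 on each side, and put $F(t)=\int_{I'}F_0(t-c)\,dc$. Then $0\le F\le2b+4$ and $\mathcal GF\ge m\mathbf 1_I$. Dynkin's formula gives the claim. ∎
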